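# Stability of the asynchronous state in coupled populations of spiking neurons with power-law adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theories of finite-size fluctuations in adapting neural populations rely on an approximation of the spike history and on a stable asynchronous state. We examine both for neurons with exponential escape noise whose adaptation kernel is a positive mixture of exponentials. We prove that linear theory gives the power of the spike train in every octave up to a constant factor, with relative error $O(\sqrt J)$ for a small adaptation step $J$. The constants depend neither on the firing rate nor on the number and range of time scales. We then study all-to-all coupled populations with delayed synapses and non-integrable kernels $\eta(t)\sim bt^{-\beta}$, letting first the population size and then time tend to infinity. For $1/2<\beta<1$, weak coupling preserves the asynchronous state at every firing rate, and we obtain the spectrum of its fluctuations. For $0<\beta<1/2$ and all rates in a set of asymptotic density one, every sufficiently weak nonzero self-coupling of either sign makes the fluctuations of a population grow exponentially.

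## I. Introduction

Population models of neural circuits usually start from an asynchronous state, in which the activity of an infinite population is constant. The fluctuations of a finite population are then found by linearizing around this state [3,4]. Deger, Schwalger, Naud and Gerstner [1] carried out this program for neurons that adapt on several time scales. In their formula for the spectrum, adaptation acts as an inhibitory self-coupling. The derivation uses the quasi-renewal approximation [2] without an error estimate, as does its successor [5], and it assumes that an asynchronous state is available.

Both points are most delicate when there are many time scales. Adaptation in cortical pyramidal cells follows a power law with exponent somewhat below one, up to tens of seconds [6,7]. The integral of such a kernel diverges with its range, so adaptation is a large perturbation even if each spike contributes little.

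Earlier results do not cover this regime. Stationary states of log-linear Hawkes processes have been constructed for integrable kernels [8,9]. Weak coupling is known to preserve the asynchronous state for renewal neurons [10] and for neurons with an exponentially decaying memory variable [11], which forget their past exponentially fast. Gaussian fluctuations on finite time intervals are known for age-dependent neurons [12]. The reduction of variability by adaptation has been calculated for a single time scale, from a master equation [13] or for weak noise [14].

Here we treat the full spike history at arbitrary noise strength. We bound the error of linear theory uniformly in the time scales. We also show that the stability of weakly coupled populations depends on the exponent of the power law, with a threshold at $1/2$ that linear theory misses.

We first define the model and state the uniform estimate, and then turn to coupled populations and power-law kernels. The proofs are in the appendices.

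## II. Results

### A. Neurons with many adaptation time scales.

We use the spike-response model with hazard $\exp[h-\sum_j\eta(t-t_j)]$, where the $t_j$ are the neuron's own spike times. The kernel vanishes for $t\le0$, and

$$\eta(t)=\int e^{-\gamma t}\,\Pi(d\gamma)\quad(t>0),\qquad J=\eta(0+). \tag{1}$$

Here $\Pi$ is a nonzero finite positive measure on a bounded subset of $(0,\infty)$. This class contains sums of exponentials and the power laws $J(1+t/\tau)^{-\beta}$. It allows relative but not absolute refractoriness.

If $\eta$ is not integrable, the sum over spikes diverges and must be compensated by the bias $h$, but its increments remain finite. We therefore define a *stationary neuron of rate $r$* as a stationary ergodic pair, consisting of a simple spike train $s(t)=\sum_j\delta(t-t_j)$ of rate $r$ and an integrable process $u$, whose hazard given the past is

$$\rho(t)=re^{-u(t)},\qquad u(t)-u(t')=\sum_j[\eta(t-t_j)-\eta(t'-t_j)]. \tag{2}$$

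If $\int t\eta\,dt<\infty$, the ordinary model has a unique stationary state for every bias [8,9], and it is of this form. We write $\tilde f(z)=\int e^{-zt}f(t)\,dt$.

**Proposition 1.** *For each kernel (1) and each $r>0$ there is, in law, at most one stationary neuron. If $\int\eta=\infty$, there is exactly one. It is the limit as $\epsilon\to0$ of the ordinary model with kernel $e^{-\epsilon t}\eta(t)$ and bias $r\tilde\eta(\epsilon)$.*

Let $s(\psi)=\sum_j\psi(t_j)$ and $dM=(s-\rho)\,dt$. The spectral measure $S$ and the linear response $\chi$ to a modulation $h(t)$ of the bias are defined by

$$\operatorname{Var}s(\psi)=\frac1{2\pi}\int|\tilde\psi(i\omega)|^2S(d\omega),\qquad \mathbb E\Big[s(\psi)\int h\,dM\Big]=\int\psi\,(\chi*h)\,dt. \tag{3}$$

Thus $\chi=r\delta+\chi_1$, where $\chi_1\in L^2(0,\infty)$ represents the bounded functional $h\mapsto\mathbb E[\rho(0)\int_{-\infty}^0h\,dM]$.

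### B. Accuracy of the linearized dynamics.

Linearizing the exponential in (2) gives

$$\chi_{\rm lin}(\omega)=\frac r{1+r\tilde\eta(i\omega)},\qquad S_{\rm lin}(d\omega)=\frac{r\,d\omega}{|1+r\tilde\eta(i\omega)|^2}. \tag{4}$$

This is the self-inhibition formula of [1], with a Poisson process in place of the renewal neuron and $\eta$ in place of the quasi-renewal kernel.

**Theorem 1.** *For each $J_0$ there is a constant $C$ such that, for every kernel (1) with $J\le J_0$, every stationary neuron and every octave $O=[\omega_0,2\omega_0]$,*

$$\frac{S(O)}{S_{\rm lin}(O)}\ge\frac1C,\qquad \Big|\frac{S(O)}{S_{\rm lin}(O)}-1\Big|\le C\sqrt J,\qquad \frac1{|O|}\int_O\Big|\frac{\tilde\chi(i\omega)}{\chi_{\rm lin}(\omega)}-1\Big|^2d\omega\le CJ. \tag{5}$$

The total feedback $r\int\eta$ may be arbitrarily large or infinite. Since the errors are relative, the bounds remain informative where adaptation has removed almost all the power.

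### C. Finite-size fluctuations.

Consider finitely many populations $a$ with kernels $\eta_a$, rates $r_a$ and sizes $N_a$, where $N_a/N\to n_a>0$. Their activities are $A_a=N_a^{-1}\sum_{i\in a}s_i$. Up to time zero, all neurons are independent and stationary. Afterwards the hazard (2) of each neuron in population $a$ is multiplied by $e^{h_a(t)}$, where

$$h_a(t)=\sum_bW_{ab}\int_0^t\kappa(t-t')[A_b(t')-r_b]\,dt',\qquad \kappa(t)=\mathbf 1_{t>\tau_s}e^{-(t-\tau_s)/\tau_m}. \tag{6}$$

This is the synaptic kernel of [1], with delay $\tau_s>0$. The mean recurrent input is absorbed in the bias.

**Proposition 2.** *As $N\to\infty$, the fluctuations $\sqrt N(A_a-r_a)$, tested against bounded functions of compact support in $[0,\infty)$, converge jointly in law to the solution of*

$$\alpha=\zeta+\operatorname{diag}(\chi_a)*\mathbf W\kappa*\alpha. \tag{7}$$

*The convolutions start at time zero, and $\zeta$ is stationary Gaussian noise with spectrum $\operatorname{diag}(S_a/n_a)$.*

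By stability of the asynchronous state we mean that $\alpha$ becomes stationary at long times.

### D. Power-law adaptation.

Since $\operatorname{Re}\tilde\eta\ge0$ in the right half-plane, the response (4) is bounded by $r$. Linear theory therefore predicts stability under weak coupling for every kernel. Theorem 1 cannot settle this, because an average over an octave can hide a narrow resonance. The next two theorems are our main results.

**Theorem 2.** *Let each kernel satisfy (1) and $\eta_a(t)\sim b_at^{-\beta_a}$ with $b_a>0$ and $1/2<\beta_a<1$. For any rates $r_a$, each $S_a$ has a continuous density, which satisfies*

$$S_a(\omega)\le C_\epsilon\min\big(1,|\omega|^{2-2\beta_a-\epsilon}\big) \tag{8}$$

*for all small $\epsilon>0$. Moreover, $\chi_*=\max_a\sup_{\operatorname{Re}z>0}|\tilde\chi_a(z)|$ is finite. If $\|\mathbf W\|<1/(\tau_m\chi_*)$, then $\alpha(T+\cdot)$ converges in law as $T\to\infty$ to the stationary Gaussian process with spectral density*

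$$\mathbf B\operatorname{diag}(S_a/n_a)\mathbf B^\dagger,\qquad \mathbf B=[\mathbf 1-\tilde\kappa\operatorname{diag}(\tilde\chi_a)\mathbf W]^{-1}. \tag{9}$$

Equation (9) has the form proposed in [1,4], with the exact spectrum and response of the adapting neuron.

**Theorem 3.** *Let $\eta$ satisfy (1) and $\eta(t)\sim bt^{-\beta}$ with $b>0$ and $0<\beta<1/2$.*

*(a) For each integer $l\ge1$,*

$$\lim_{r\to\infty}\ \limsup_{\lambda\to0,\ |\arg\lambda|\le\pi/4}\Big|\frac{\lambda\tilde\eta(\lambda)}r\,\tilde\chi(2\pi ilr+\lambda)-c_l\Big|=0,\qquad c_l=\frac{2\pi ilJ}{J+2\pi il}\,\frac{2\pi^2l/J}{\sinh(2\pi^2l/J)}. \tag{10}$$

*In particular, at every sufficiently high rate the response diverges like $|\lambda|^{-\beta}$ at the firing frequency.*

*(b) Consider one population with coupling $w$. There is a set of rates $\mathcal R$ with $|\mathcal R\cap[0,x]|/x\to1$ as $x\to\infty$, such that for each $r\in\mathcal R$ there are $c,w_0>0$ with*

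$$\limsup_{t\to\infty}\frac1t\log\operatorname{Var}(\kappa*\alpha)(t)\ge c|w|^{1/\beta}\qquad\text{for all }0<|w|<w_0.$$

### E. Origin of the threshold.

The proofs rest on a sign property. Noise that lengthens one interspike interval shortens all later ones, and the resulting influence matrix is diagonally dominant in both its rows and its columns. This replaces the usual assumption of fast forgetting.

The net shift of the $m$th later spike is at most of order $m^{\beta-1}$. For $\beta<1/2$ these shifts are square summable, so the neuron never loses its phase and a weak periodic input acts coherently for an unlimited time. For $\beta>1/2$ we show that the phase is lost fast enough to remove every resonance.

The same square-summability threshold occurs in the urn model of Hammond and Sheffield [16]. At high rates the neuron behaves locally like the self-correcting process of Isham and Westcott [15], which determines $c_l$.

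## III. Conclusions

For kernels (1), treating adaptation as inhibitory feedback gives the right power in each octave up to a constant factor, however many time scales are present. It need not predict the stability of a network correctly. The exponents reported for cortical neurons [6,7] lie in the range where we prove that weak coupling is harmless. Below $1/2$, noise does not in general protect the asynchronous state, although the instability is very slow for small $J$, where $c_l$ is exponentially small.

Our stability results concern all-to-all coupling, with $N\to\infty$ taken before $t\to\infty$. We have not treated the borderline $\beta=1/2$, low rates for $\beta<1/2$, or the nonlinear state that follows the instability.

## Appendix A: The stationary state

For a single neuron we rescale time so that $r=1$. This replaces $\eta(t)$ by $\eta(t/r)$ and leaves $J$ unchanged. Put $q=-\eta'$ on $(0,\infty)$ and

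$$G(t)=\int_0^t\eta,\qquad K(t)=\sum_{t_j<t}q(t-t_j),\qquad K_i(t)=\sum_{j<i}q(t-t_j).$$

Between spikes $\dot\rho=K\rho$, and each spike multiplies $\rho$ by $e^{-J}$.

Let $\mathbb E^0$ be the Palm expectation, under which $t_0=0$. Write

$$I_n=(t_{n-1},t_n],\quad T_n=|I_n|,\quad\rho_n=\rho(t_n),\quad E_n=e^{\xi_n}=\int_{I_n}\rho,\quad\langle f\rangle_n=E_n^{-1}\int_{I_n}\rho f.$$

We use the Campbell and inversion formulas and two further standard facts [18]. First, $\mathbb E^0X(0)=\mathbb E[\rho X]$ for stationary predictable $X$. Second, under $\mathbb E^0$ each $E_n$ is a unit exponential independent of the history up to $t_{n-1}$. Norms of quantities indexed by spikes refer to $\mathbb E^0$. In Appendices A–C, constants depend only on $J_0$ and on moment orders.

**Lemma 1.** $\mathbb P(|u|>x+2J)\le2e^{-x^2/2J}$ *for* $x\ge0$.

*Proof.* The reciprocal of the Stieltjes function $\tilde\eta$ is a Bernstein function [19, Theorem 7.3]. Hence
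$$J/\tilde\eta(z)=z+a+\int(1-e^{-zx})\nu(dx),$$
with $a\ge0$, $\nu\ge0$ and $a+\nu(0,\infty)=q(0+)/J$. Since $\tilde q=J-z\tilde\eta$, this means
$$q(t)=a\eta(t)+\int[\eta(t)-\eta(t-x)]\nu(dx).$$
Take the difference of this identity at two times and sum over spikes, which converges absolutely in mean. It follows that
$$K(t)-au(t)-\int[u(t)-u(t-x)]\nu(dx)$$
does not depend on $t$. By ergodicity it equals $J-a\mathbb Eu$.

Let $\psi$ be bounded and nondecreasing. Then $\operatorname{Cov}(\psi(u),u)\ge0$. Also $\mathbb E[\psi(u(t))(u(t)-u(t-x))]\ge0$, because a primitive of $\psi$ is convex. Therefore
$$J\,\mathbb E\psi(u)\le\mathbb E[K\psi(u)]=\mathbb E\Big[e^{-u}\int_u^{u+J}\psi\Big],$$
where the equality is the stationary balance of drift and jumps. The choices $\psi=\mathbf 1_{(x,\infty)}$ and $\psi=-\mathbf 1_{(-\infty,x)}$ give
$$\mathbb P(u>x)\le e^{J-x}\mathbb P(u>x-J),\qquad \mathbb P(u<x-J)\le e^{x-J}\mathbb P(u<x).$$
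Iterating yields $\mathbb P(|u|>kJ)\le2e^{-Jk(k-1)/2}$ for integers $k\ge1$. ∎

Consequently $\rho^{\pm1}$ and $u/\sqrt J$ have bounded moments of all orders, under both $\mathbb E$ and $\mathbb E^0$. So does $T_n$, since $E_n/\rho_n\le T_n\le e^JE_n/\rho_{n-1}$. For predictable $X$, $p\ge2$ and $L\ge1$, the Burkholder–Rosenthal inequality gives

$$\Big\|\int_0^LX\,dM\Big\|_p\le C_p\sqrt L\,\sup_t\|X(t)\|_{2p}. \tag{A1}$$

In particular, spike counts in windows of length $L\ge1$ are $O(L)$ in every $L^p$. By Campbell's formula this also holds under $\mathbb E^0$.

**Uniqueness.** Couple two stationary neurons under $\mathbb E^0$ so that they share $(\xi_n)$ and are conditionally independent given it. Let $T,T'$ be their interval sequences and $x=T'-T$.

By (2), the intervals determine $\rho$ up to a factor, and hence determine $\xi_n-\xi_{n-1}$. The derivative of this difference with respect to $T_i$ is $Q_{ni}-Q_{n-1,i}$, where $Q$ is lower triangular with
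$$Q_{ni}=\langle K_i\rangle_n\quad(i<n),\qquad Q_{nn}=\rho_n/E_n=e^{-J}\rho_{n-1}/E_n+\langle K_n\rangle_n.$$
As $n$ increases from $i$, $Q_{ni}$ decreases strictly to zero. Let $\bar Q$ be the average of $Q$ along the segment from $T$ to $T'$. Termwise differentiation along this segment is allowed because $|t_j|$ grows linearly and $\int t|q'|<\infty$. Since $\xi_0-\xi_{-1}$ is the same at both ends,

$$\bar Q_{00}x_0=\sum_{i<0}(\bar Q_{-1,i}-\bar Q_{0i})x_i. \tag{A2}$$

The left side is integrable, because $Q_{00}\le1/T_0+K(t_{-1}+)$, $q$ is convex, and $\log T_0$ is integrable. By stationarity and telescoping,
$$\mathbb E^0\sum_{i<0}(\bar Q_{-1,i}-\bar Q_{0i})|x_i|=\mathbb E^0\bar Q_{00}|x_0|.$$
Thus the triangle inequality in (A2) is an equality, and all $x_i$ with $i<0$ have the same sign. Their long-run average is zero, so $x=0$.

It also follows that the history up to $t_n$ is a function of $(\xi_k)$. Being independent of the later $\xi_k$, it is a function of $(\xi_k)_{k\le n}$. Its remote past is therefore trivial.

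**Existence.** Let $r_\epsilon$ be the rate of the cut-off model. Its process $u$ has mean $(r_\epsilon-r)\tilde\eta(\epsilon)+\log r_\epsilon$, which is bounded by Lemma 1. Hence $r_\epsilon\to r$, and the pairs $(s,u(0))$ are tight.

Spikes before $-L$ contribute at most $r_\epsilon|t|\eta(L-|t|)$ in mean to $u(t)-u(0)$. With the uniform moment bounds, this lets (2), stationarity and the martingale property of $M$ pass to any weak limit. The limit is simple, because the expected number of spike pairs in a window of length $\delta$ is $O(\delta^{3/2})$.

Theorem 1, whose proof does not use existence, bounds count variances by a constant times the window length. The limit therefore has rate $r$ almost surely. Invariant events belong to the remote past, so its ergodic components are stationary neurons of rate $r$. By uniqueness they coincide. This proves Proposition 1. ∎

## Appendix B: Influence of one interval on later intervals

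Given the history up to $t_{k-1}$, later intervals are smooth functions of $\xi_k,\xi_{k+1},\dots$. Let $\partial_k=\partial/\partial\xi_k$, $D_{nk}=\partial_kT_n$ and $g_{nk}=\sum_{i=k}^nD_{ik}$. Differentiating $E_n=\int_{I_n}\rho$ gives

$$\rho_nD_{nk}+\int_{I_n}\rho\,v_n=E_n\delta_{nk},\qquad v_n(t)=\sum_{i=k}^{n-1}K_i(t)D_{ik}. \tag{B1}$$

Here $-v_n$ is the derivative of $u$ at a fixed time after $t_{n-1}$. In particular $d_k:=D_{kk}=E_k/\rho_k\le T_k$. The next lemma is a non-convolution form of Kaluza's sign theorem [17].

**Lemma 2.** *For $n>k$ we have $v_n\ge0$ on $I_n$ and $D_{nk}\le0$. Furthermore,*

$$\sum_{n>k}|D_{nk}|\le d_k,\qquad\sum_{k<n}|D_{nk}|\le d_n,\qquad\sum_{n=1}^m\sum_{k\le0}|D_{nk}|\le\frac1{K_1(t_m)}. \tag{B2}$$

*Proof.* The signs are clear for $n=k+1$. Suppose that $D_{ik}\le0$ for $k<i\le n$. Since $q$ is log-convex, $K_i/K_k$ is nonincreasing in $t$. Hence
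$$v_{n+1}/K_k=d_k-\sum_{k<i\le n}|D_{ik}|K_i/K_k$$
is nondecreasing for $t>t_{n-1}$. Using (B1) and $\int_{I_n}\rho K_n=\rho_n-e^{-J}\rho_{n-1}$, we find
$$\int_{I_n}\rho\,v_{n+1}=e^{-J}\rho_{n-1}|D_{nk}|\ge0.$$
So $v_{n+1}\ge0$ on $[t_n,\infty)$, and $D_{n+1,k}\le0$. Since $K_i\ge K_k$, the column bound follows too.

For the rows, put $x_n=\sum_{k=1}^nD_{nk}$ and $V_n=\sum_{i=1}^{n-1}K_ix_i$. Summing (B1) over $k\ge1$ gives $\rho_nx_n=\int_{I_n}\rho(1-V_n)$. If $V_n\le1$ on $I_n$, then $x_n\ge0$ and
$$\int_{I_n}\rho(1-V_{n+1})=e^{-J}\rho_{n-1}x_n\ge0.$$
As $V_{n+1}$ is nonincreasing, it is at most one on $[t_n,\infty)$. By induction all $x_n\ge0$. The starting index is arbitrary, which proves the row bound. That bound gives $\sum_{k\le0}|D_{nk}|\le x_n$, and the last claim follows from $V_{m+1}(t_m)\le1$. ∎

Thus $g_{nk}$ is nonnegative and nonincreasing in $n\ge k$, and

$$\int_{I_n}|v_n|\le e^J(\rho_n/\rho_{n-1})|D_{nk}|. \tag{B3}$$

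For any stationary sequence $B_n\ge0$ and $p\ge2$,

$$\Big\|\sum_n|D_{n0}|B_n\Big\|_p+\Big\|\sum_k|D_{0k}|B_k\Big\|_p\le C_p\|B_0\|_{4p}. \tag{B4}$$

Indeed, by Jensen's inequality the $p$th power of the first sum is at most $\sum_n|D_{n0}|[(2d_0)^{2p-2}+B_n^{2p}]$. By stationarity and (B2), its mean is at most $\mathbb E^0(2d_0)^{2p-1}+2\mathbb E^0[d_0B_0^{2p}]$. Homogeneity gives the bound, and the second sum is treated in the same way.

The law of $\xi_k$ is log-concave and so satisfies a Poincaré inequality. This inequality extends to products and to $L^p$, $p\ge2$, with constants independent of the dimension [20]. Apply it conditionally on the history up to $t_{-m}$ and let $m\to\infty$. Since the remote past is trivial,

$$\|F-\mathbb E^0F\|_p\le C_p\Big\|\Big(\sum_k|\partial_kF|^2\Big)^{1/2}\Big\|_p. \tag{B5}$$

**Lemma 3.** *(a) If $(Y_n,B_n)$ is stationary and $|\partial_kY_n|\le|D_{nk}|B_n$, then*
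$$\Big\|\sum_{n=1}^m(Y_n-\mathbb E^0Y_n)\Big\|_p\le C_p\sqrt m\,\|B_0\|_{2p}.$$
*In particular, $\|t_m-m\|_p\le C_p\sqrt m$.*

*(b) $\|g_{m0}\|_p\le C_p/(1+G(m))$.*

*Proof.* (a) By Cauchy–Schwarz and (B2), the squared gradient of the sum is at most $2\sum_{n=1}^mB_n^2\sum_k|D_{nk}|d_k$. Apply (B4) and (B5).

(b) Put $\Phi_m=\sum_{j=0}^m\eta((t_m-t_j)+)\,g_{j0}$. Since $\int_{I_n}K=J+\log(\rho_n/\rho_{n-1})$,
$$\Phi_n-\Phi_{n-1}=JD_{n0}-g_{n-1,0}\log(\rho_n/\rho_{n-1})+\int_{I_n}v_n.$$
Summation by parts gives
$$\Phi_m=g_{m0}(J-\log\rho_m)+\sum_{n=0}^m\Big(D_{n0}\log\rho_n+\int_{I_n}v_n\Big).$$
By (B3) and (B4), $\Phi_m$ has bounded moments. So does $T^*=\max\{1,\sup_{i\ge1}(t_m-t_{m-i})/i\}$, by the maximal ergodic theorem. Monotonicity gives
$$\Phi_m\ge g_{m0}\int_0^m\eta(xT^*)\,dx\ge g_{m0}G(m)/T^*.$$
Together with $g_{m0}\le T_0$, this proves (b). ∎

## Appendix C: Proof of Theorem 1

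For $\omega>0$, all the numbers $1/(\gamma+i\omega)$ lie in one quadrant, and their moduli are comparable to $(1-e^{-\gamma/\omega})/\gamma$. Hence, with absolute constants,

$$|1+\tilde\eta(i\omega)|\asymp1+G(1/\omega). \tag{C1}$$

The right side changes by at most a factor of two over an octave.

**The nonlinear remainder.** Let $R=f(u)$ with $f(u)=e^{-u}-1+u-\mathbb Eu$, so that $\mathbb ER=0$. We claim that

$$\mathbb E\Big(\int_0^LR\Big)^2\le CJL\qquad(L>0). \tag{C2}$$

For $L\le1$ this follows from Lemma 1. For $L>1$, let $Y_n=\int_{I_n}R$, which has mean zero and
$$\partial_kY_n=f(u(t_n))D_{nk}-\int_{I_n}f'(u)v_n.$$
On $I_n$, $u$ lies between $u(t_n)$ and $u(t_{n-1})+J$. By Lemma 1 and (B3), Lemma 3(a) applies with $\|B_0\|_p\le C_p\sqrt J$. Dyadic chaining then shows that $\Sigma_m=\sup_{0\le t\le t_m}|\int_0^tR|$ satisfies $\|\Sigma_m\|_4\le C\sqrt{Jm}$. Summing over dyadic $m$, we find that $Z=\sup_m\Sigma_m/\max(m,L)$ satisfies $\|Z\|_4\le C\sqrt{J/L}$. If $\nu$ counts the spikes in $(t_1,t_1+L]$, the inversion formula gives
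$$\mathbb E\Big(\int_0^LR\Big)^2=\mathbb E^0\int_0^{T_1}\Big(\int_x^{x+L}R\Big)^2dx\le4\,\mathbb E^0\big[T_1Z^2(L+\nu+2)^2\big]\le CJL.$$

Taking $L=1/(2\omega_0)$ in (C2) shows that the spectral measure of $R$ satisfies $S_R(O)\le CJ|O|$.

Now $s-1=\dot M-(u-\mathbb Eu)+R$ and $\dot u=Js-q*s$. For $\omega\ne0$, the random spectral measures therefore obey
$$(1+\tilde\eta)\,dZ_s=dZ_M+dZ_R.$$
As $\dot M$ is white with unit spectrum, the triangle inequality and (C1) give
$$|S(O)^{1/2}-S_{\rm lin}(O)^{1/2}|\le C\big(JS_{\rm lin}(O)\big)^{1/2}.$$
Moreover, $(1+\tilde\eta)\tilde\chi-1$ is the cross-spectral density of $R$ and $\dot M$, so the integral of its squared modulus over $O$ is at most $S_R(O)$. This proves the last two bounds in (5).

**Deformations of time.** We perturb the spike times as in [21]. Let $\phi$ be smooth with compact support in $(t_-,t_+)$, and put $\Psi_\epsilon(t)=t+\epsilon\phi(t)$. For small $\epsilon$, the train with spikes $\Psi_\epsilon^{-1}(t_j)$ obeys (2) with its hazard multiplied by $e^{\ell_\epsilon}$. In terms of its own spikes,
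$$\ell_\epsilon(t)=\log\Psi_\epsilon'(t)-\sum_{t_j<t}\big[\eta(\Psi_\epsilon t-\Psi_\epsilon t_j)-\eta(t-t_j)\big].$$
Let $\mathcal F_t$ be the history up to $t$. For smooth $\psi$ supported in $(t_-,t_+)$, the likelihood formula for point processes gives

$$\mathbb E[s(\psi\circ\Psi_\epsilon^{-1})\mid\mathcal F_{t_-}]=\mathbb E[s(\psi)\mathcal Z_\epsilon(t_+)\mid\mathcal F_{t_-}],\qquad\mathcal Z_\epsilon(t)=1+\int_{t_-}^t\mathcal Z_\epsilon(x-)(e^{\ell_\epsilon}-1)\,dM. \tag{C3}$$

We may differentiate any number of times at $\epsilon=0$. Indeed, given $\mathcal F_{t_-}$ the hazard is bounded on $[t_-,t_+]$. Each derivative of the $n$-spike density is thus at most exponential in $n$, on a simplex of volume $(t_+-t_-)^n/n!$. The first derivative gives

$$\int\psi\phi'=\mathbb E\Big[s(\psi)\int\mathcal L\phi\,dM\Big],\qquad\mathcal L\phi(t)=\phi'(t)+\sum_{t_j<t}q(t-t_j)[\phi(t)-\phi(t_j)]. \tag{C4}$$

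**The lower bound.** This step parallels Mermin's argument [22]. We have $xq(x)\le J$ and $\int q(x)\min(x,L)\,dx=G(L)$. Summing over unit intervals, we obtain
$$\Big\|\sum_{t_j<0}q(|t_j|)\min(|t_j|,L)\Big\|_4\le C(1+G(L)).$$
Stationarity and Plancherel's theorem then give
$$\mathbb E\int\rho\,(\mathcal L\phi)^2\le C\int\omega^2|\tilde\phi(i\omega)|^2\big(1+G(1/|\omega|)\big)^2d\omega.$$
Apply Cauchy–Schwarz to (C4) with $\psi=\phi'$. The resulting inequality extends by continuity to Schwartz functions. Choose $\psi$ with $|\tilde\psi|\le\mathbf 1_{\pm O}$ and with equality on half of $O$. This yields $S(O)\ge|O|/[C(1+G(1/\omega_0))^2]$, and (C1) completes the proof. ∎

## Appendix D: Proof of Proposition 2

We use a change of measure, as in [23]. The delay prevents explosion. Under the uncoupled law, consider
$$\alpha_a^N=\sqrt N(A_a-r_a),\qquad m_a^N=\frac{\sqrt N}{N_a}\sum_{i\in a}M_i,\qquad y^N=\sqrt N\,h.$$
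These are normalized sums of independent terms. They converge in finite-dimensional law to a Gaussian triple $(\alpha,m,y)$ with $y=\mathbf W\kappa*\alpha$. Each $m_a$ is a Brownian motion of variance $r_a/n_a$, whose increments are independent of the past of the triple.

The log-likelihood ratio of the coupled network on $[0,T]$ is
$$\sum_a\Big[\frac{N_a}N\int y_a^N\,dm_a^N-\sum_{i\in a}\int\rho_i(e^{h_a}-1-h_a)\,dt\Big].$$
Since $\kappa$ has bounded variation, $\sup_{t\le T}|h_a|\to0$ in probability. The process $y^N$ is continuous in $L^4$ uniformly in $N$, so the integrals are approximated by Riemann sums uniformly in $N$. The likelihood ratio therefore converges, jointly with the triple, to
$$\Lambda=\exp\sum_an_a\Big(\int y_a\,dm_a-\frac{r_a}2\int y_a^2\,dt\Big).$$
Because $y(t)$ is known at time $t-\tau_s$, successive conditioning gives $\mathbb E\Lambda=1$. By Le Cam's third lemma [24], the coupled fluctuations converge to the law of $\alpha$ weighted by $\Lambda$.

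By (3), $\alpha_a^\perp=\alpha_a-r_a^{-1}\chi_a*\dot m_a$ is independent of $m$. Girsanov's theorem, applied given $\alpha^\perp$, shows that the weight adds the drift $r_ay_a$ to $m_a$. This is (7). The delay makes its solution unique. ∎

## Appendix E: Proof of Theorem 2

We first consider one neuron and put $H=\beta-1/2\in(0,1/2)$. Constants may now depend on the kernel and the rate. The monotone density theorem gives $|\eta^{(j)}(t)|\asymp(1+t)^{-\beta-j}$.

Step 1 shows that $S$ has no structure near $\omega$ on scales much finer than $|\omega|^{1/H}$. Step 2 bounds its averages on slightly coarser scales.

**Step 1: loss of phase.** For $L\ge2$, take $\phi(t)=\phi_1(t/L)$ in (C3), where $\phi_1$ is supported in $(1/2,5)$ and equals one near $[1,4]$. Since $|\phi(t)-\phi(t-x)|\le C\min(1,x/L)$,
$$\|\partial_\epsilon^j\ell_\epsilon(t)|_{\epsilon=0}\|_p\le CL^{1-\beta-j}\le CL^{-j\beta}\qquad(j\ge1).$$
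The bound $CL^{-j\beta}$ then holds for the derivatives of $e^{\ell_\epsilon}$ as well. Differentiating the equation for $\mathcal Z_\epsilon$ and applying (A1) inductively gives $\|\partial_\epsilon^k\mathcal Z_\epsilon|_{\epsilon=0}\|_p\le C_{k,p}L^{-kH}$. On $[L,4L]$ the deformation is a translation. So for $\psi$ supported there,
$$\|\mathbb E[s(\psi^{(k)})\mid\mathcal F_1]\|_2\le C_kL^{1-kH}\|\psi\|_\infty.$$

Let $v$ be smooth and supported in $[1,4]$, and let $|\omega|L\ge1$. Truncating the expansion of $(i\omega+\partial_t)^{-k}$ gives $e^{i\omega t}v(t/L)=\psi^{(k)}+\psi_1$. Both terms are supported in $[L,4L]$, with $\|\psi\|_\infty\le C|\omega|^{-k}$ and $\|\psi_1\|_\infty\le C|\omega L|^{-k}$. Hence

$$\|\mathbb E[s(e^{i\omega t}v(t/L))\mid\mathcal F_1]\|_2\le C_kL\,(|\omega|L^H)^{-k}. \tag{E1}$$

Choose even smooth functions $V$ and $\varphi$. Let $V$ equal one on $[-1,1]$ and vanish outside $[-2,2]$. Let $\varphi$ be supported in $[-1,1]$ with integral one. Define
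$$S_L(\omega)=\operatorname{Cov}\big(s(e^{i\omega t}V(t/L)),\,s(e^{i\omega t}\varphi)\big).$$
This is $S$ convolved with a rapidly decaying approximate identity of width $1/L$. In $S_{2L}-S_L$, the contributions of positive and negative times are complex conjugates. Thus (E1) gives

$$|S_{2L}(\omega)-S_L(\omega)|\le C_kL\,(|\omega|L^H)^{-k}\qquad\text{for every }k. \tag{E2}$$

Summing over dyadic $L$ shows that $S$ has a continuous density on $\omega\ne0$, bounded outside every neighborhood of zero. By ergodicity there is no atom at zero.

**Step 2: a self-improving bound.** Fix a small $\delta>0$. For small $\omega>0$, put $L_0=\omega^{-1/H+\delta}$ and $F_m=\sum_{n=1}^me^{-i\omega t_n}$. Adapting a convention of [25], write $X\prec x$ if $\|X\|_p\le C_{p,\epsilon}\,\omega^{-\epsilon}x$ for all $p$ and all $\epsilon>0$. This relation is preserved by products and by maxima over $\omega^{-O(1)}$ terms. Suppose that

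$$|F_m|\prec\omega^{-1}+B\sqrt m\qquad(m\le2L_0). \tag{E3}$$

This is trivially true for $B=\sqrt{L_0}$. We show that it then holds with $B'=\omega^{1-\beta}+\omega^{\delta H}B$ in place of $B$.

*The mean.* Let $j=\lceil\pi/\omega\rceil$. Stationarity gives $\mathbb E^0F_m=\mathbb E^0[e^{i\omega t_j}(F_{m+j}-F_j)]$. Here $|F_{m+j}-F_j-F_m|\le2j$, and $|1+e^{i\omega t_j}|\prec\sqrt\omega$ by Lemma 3(a). Thus $|\mathbb E^0F_m|\prec\omega^{-1}+\sqrt\omega\,B\sqrt m$.

*Derivatives with $1\le k\le m$.* We have $\partial_kF_m=-i\omega\sum_{n=k}^me^{-i\omega t_n}g_{nk}$. Split the sum into dyadic blocks $\ell\le n-k+1<2\ell$. Since $g_{nk}$ is monotone, Abel summation, Lemma 3(b) and (E3) show that each block is
$$\prec\ell^{\beta-1}\min(\ell,\omega^{-1}+B\sqrt\ell)\le\omega^{-\beta}+B\ell^H.$$
As $\omega L_0^H=\omega^{\delta H}$, it follows that $|\partial_kF_m|\prec B'$.

*Derivatives with $k\le0$.* Now $\partial_kt_n=g_{nk}-g_{0k}$. Abel summation gives $|\partial_kF_m|\le2\omega e_k\max_{n\le m}|F_n|$, where $e_k=g_{0k}-g_{mk}$. By (B2),
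$$\sum_{k\le0}e_k\le\frac1{m\,q(t_m-t_{-m})}\prec m^\beta.$$
Lemma 3(b) with large $p$ gives $\sup_{k<-m}g_{0k}\prec m^{\beta-1}$. Therefore
$$\sum_{k\le0}e_k^2\le\sum_{k=-m}^0g_{0k}^2+\Big(\sup_{k<-m}g_{0k}\Big)\sum_{k\le0}e_k\prec m^{2H}.$$
This part of the gradient thus has norm $\prec\omega^{\delta H}(\omega^{-1}+B\sqrt m)$.

Inequality (B5) now proves the improvement. After finitely many repetitions, (E3) holds with $B=\omega^{1-\beta}$.

**Step 3: the pointwise bound.** By Lemma 3(a), the interval $(0,t_1+L_0]$ contains at most $2L_0$ spikes, except with probability smaller than any power of $\omega$. The inversion formula and Step 2 give
$$S\big([\omega-L_0^{-1},\omega+L_0^{-1}]\big)\le\frac C{L_0^2}\,\mathbb E\Big|\sum_{0<t_j\le L_0}e^{-i\omega t_j}\Big|^2\le\frac{C\omega^{-\delta}}{L_0^2}\big(\omega^{-2}+\omega^{2-2\beta}L_0\big).$$
Put $L_1=\omega^{-2\delta}L_0$. By (E2) with large $k$, $S(\omega)=S_{L_1}(\omega)+O(\omega^2)$. Also $|S_{L_1}(\omega)|$ is at most $CL_1$ times the displayed mass, plus $O(\omega^2)$, because $S$ has bounded mass on unit intervals. Since $1/H-2\ge2-2\beta$, we obtain $S(\omega)\le C\omega^{2-2\beta-4\delta}$. This proves (8).

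**Step 4: the network.** Cauchy–Schwarz in (3) gives $|\tilde\chi_a(i\omega)|^2\le r_aS_a(\omega)$ almost everywhere. The function $\tilde\chi_a-r_a$ lies in the Hardy space $H^2$ and has bounded boundary values, so $\chi_*<\infty$.

For the stated couplings, the Neumann series defines a causal bounded operator $\mathbf B$ on $L^2$, and (7) gives $\alpha(\psi)=\zeta(\mathbf 1_{t>0}\mathbf B^*\psi)$. As $\psi$ is translated to $+\infty$, the part of $\mathbf B^*\psi$ removed by the indicator tends to zero in $L^2$. Since $\zeta$ has a bounded spectrum, (9) follows. ∎

## Appendix F: Proof of Theorem 3

We use rescaled time, with kernel $\eta_r(t)=\eta(t/r)$ and $r\ge1$. Define
$$\mathcal G[f]=\sum_{n\le0}g_{0n}\langle f\rangle_n.$$

**Step 1: two identities.** For $\operatorname{Re}z>0$,

$$\tilde\chi(z)=z\,\mathbb E^0\mathcal G[e^{zt}],\qquad\mathcal G[\mathcal Le^{zt}]=1. \tag{F1}$$

For the first, regard $P=\int_{I_k}\rho h$ as a function of $E_k$. Then $P(0)=0$ and $\int_{I_k}h\,dM=P'-P$. Integration by parts against the exponential density gives
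$$\mathbb E^0\Big[F\int_{I_k}h\,dM\Big]=-\mathbb E^0[\langle h\rangle_k\,\partial_kF]\qquad(k\ge1).$$
In (3), take $\psi$ and $h$ smooth with compact support and split $\int h\,dM$ over the intervals. Apply Campbell's formula at the left end of each interval, and then the last identity. After shifting the observed spike to the origin, we obtain
$$\int\psi\,(\chi*h)=-\int\psi'(x)\,\mathbb E^0\mathcal G[h(x+\cdot)]\,dx.$$
Dominated convergence extends this to $h=e^{zt}$.

For the second, define
$$(\mathsf Lx)_n=\frac{\rho_nx_n-e^{-J}\rho_{n-1}x_{n-1}}{E_n}-\Big\langle\sum_{j<n}q_r(t-t_j)x_j\Big\rangle_n.$$
For $x_j=\phi(t_j)$ this equals $\langle\mathcal L\phi\rangle_n$. Restricted to indices $\ge m$, $\mathsf L$ is the Jacobian $\partial\xi_n/\partial t_j$, and hence the inverse of $(g_{nk})$. The full matrix annihilates constants and has nonpositive off-diagonal entries. So $x_0-\sum_{n=m}^0g_{0n}(\mathsf Lx)_n$ is a convex combination of the $x_j$ with $j<m$. Take $\phi=e^{zt}$ and let $m\to-\infty$.

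**Step 2: an error bound.** Let $\sigma=\operatorname{Re}\lambda\le1$. Lemma 3(a) gives $\|e^{\sigma t_{-m}}\|_4\le C(1+\sigma m)^{-2}$. If $|f|\le\epsilon_ne^{\sigma t}$ on $I_n$, Lemma 3(b) gives

$$\mathbb E^0|\mathcal G[f]|\le C\sup_n\|\epsilon_n\|_2\sum_{m\ge0}\frac{(1+\sigma m)^{-2}}{1+G_r(m)}\le\frac{C'\sup_n\|\epsilon_n\|_2}{|\lambda\tilde\eta_r(\lambda)|}. \tag{F2}$$

The last inequality holds for $|\arg\lambda|\le\pi/4$ and $|\lambda|$ small, depending on $r$. The constant $C'$ does not depend on $r$, because
$$G_r(m)\sim\frac{br^\beta m^{1-\beta}}{1-\beta},\qquad\lambda\tilde\eta_r(\lambda)\sim br^\beta\Gamma(1-\beta)\lambda^\beta.$$

**Step 3: high rates.** Since $G_r\ge G_1$ and $\beta<1/2$, the bound of Lemma 3(b) is square summable uniformly in $r$. By (B5), $\|t_m-m\|_p\le C_p$ for all $m$ and $r$. As $|q_r'(x)|\le Cr^{-2}(1+x/r)^{-2-\beta}$, the mean value theorem gives

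$$\Big\|\sum_{m\ge1}\sup_{t\in I_n}|q_r(t-t_{n-m})-q_r(m)|\Big\|_p\le C_p/r. \tag{F3}$$

In particular, $\sup_{I_n}|K-J|\to0$ in every $L^p$ as $r\to\infty$. The recursion $\rho_n=e^{-J}\rho_{n-1}+E_n\langle K\rangle_n$ then shows that $\rho_n-JX_n\to0$, where
$$X_n=\sum_{j\ge0}e^{-jJ}E_{n-j}.$$

Theorem 1 and dominated convergence over the octaves give $\int|\tilde q_r(i\omega)|^2\omega^{-2}S(d\omega)\to0$. Hence $K-J$ has a stationary, continuous, adapted primitive $U$ with $\mathbb EU^2\to0$, and so $\mathbb E^0|U(0)|\to0$. Integrating $K$ gives
$$J(t_n-n)=\log(\rho_n/\rho_0)-U(t_n)+U(0).$$
With $y=2\pi il/J$, it follows that

$$\sup_n\|e^{2\pi ilt_n}-(X_n/X_0)^y\|_2\to0. \tag{F4}$$

Moreover $\mathbb E^0X_0^y=\Gamma(1+y)$, a special case of a known Mellin transform [26]. To see this, note that the density of a partial sum of $X_0$ is a linear combination of the densities of its summands, with coefficients summing to one. Each summand has $y$th moment $\Gamma(1+y)$, because $e^{-Jy}=1$.

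**Step 4: the resonance.** For $z=2\pi il+\lambda$ we have
$$\mathcal Le^{zt}=(z+K)e^{zt}-e^{\lambda t}\Theta(t),\qquad\Theta(t)=\sum_{t_j<t}q_r(t-t_j)e^{-\lambda(t-t_j)}e^{2\pi ilt_j}.$$
By (F1),

$$(z+J)\,\mathcal G[e^{zt}]=1+\mathcal G[(J-K)e^{zt}]+\mathcal G[\Theta e^{\lambda t}]. \tag{F5}$$

Let $\lambda\to0$ and then $r\to\infty$. Dominated convergence removes the factor $e^{-\lambda(t-t_j)}$ from $\Theta$. Then (F3), (F4) and the mean ergodic theorem for $X_n^y$, with the slowly varying weights $q_r(m)$, give
$$\sup_n\Big\|\sup_{I_n}|\Theta-J\Gamma(1+y)X_0^{-y}|\Big\|_2\to0.$$

For fixed $r$, the function $q_r(x)(1-e^{-\lambda x})$ has integral $\lambda\tilde\eta_r(\lambda)$ and derivative $O(|\lambda|(1+x)^{-1-\beta})$. The argument for (F3) therefore gives $\mathcal Le^{\lambda t}=e^{\lambda t}[\lambda\tilde\eta_r(\lambda)+O(|\lambda|)]$, with the supremum of the error over $I_n$ measured in $L^2$. By (F1) and (F2), $\lambda\tilde\eta_r(\lambda)\,\mathcal G[e^{\lambda t}]\to1$ in $L^1$ as $\lambda\to0$.

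Multiply (F5) by $\lambda\tilde\eta_r(\lambda)$, take expectations, and bound the errors with (F2). In the iterated limit, $\lambda\tilde\eta_r(\lambda)\tilde\chi(z)$ tends to
$$\frac{2\pi ilJ}{J+2\pi il}\,|\Gamma(1+y)|^2=c_l.$$
Restoring the time unit proves (a).

**Step 5: instability.** We return to the original units. Put $\theta=\beta\pi/8$. Take $r$ so large that the inner limit in (10) is smaller than $|c_l|\sin\theta$, and suppose that

$$|\arg(w\,\tilde\kappa(2\pi ilr)\,c_l)|\le\theta. \tag{F6}$$

Set $v=\lambda^\beta$ and $v_0=wr\tilde\kappa(2\pi ilr)c_l/[b\Gamma(1-\beta)]$. The disc $|v-v_0|\le|v_0|\sin\theta$ corresponds to a subset of the sector $|\arg\lambda|\le\pi/4$. For small $|w|$, on this disc,
$$1-w\tilde\kappa\tilde\chi=1-\frac{v_0}v(1+e(v)),\qquad|e(v)|<\sin\theta.$$
By Rouché's theorem, $1-w\tilde\kappa\tilde\chi$ has a zero $z_0$ with $\operatorname{Re}z_0\ge c|w|^{1/\beta}$.

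Suppose that $\|(\kappa*\alpha)(t)\|_2$ grew at an exponential rate below $\operatorname{Re}z_0$. Convolving (7) with $\kappa$ and taking the Laplace transform at $z_0$ would give $\int_0^\infty e^{-z_0t}\zeta\,dt=0$. Then $\sum_{t_j>0}e^{-z_0t_j}$ would have zero variance. But for $h$ supported in $(0,\infty)$, its covariance with $\int h\,dM$ is $\tilde\chi(z_0)\tilde h(z_0)$, and $\tilde\chi(z_0)\ne0$. This contradiction proves the growth bound under (F6).

It remains to find the rates. As $r\to\infty$,
$$\arg(\tilde\kappa(2\pi ilr)c_l)=-2\pi lx-\pi/2+\arg c_l+o(1),\qquad x=r\tau_s\bmod1.$$
Let $\mathcal U_L$ be the set of $x$ for which this limiting phase lies within $\theta/2$ of $0$ for some $l\le L$, and within $\theta/2$ of $\pi$ for another $l\le L$. Since $\arg c_l\to0$, every irrational $x$ belongs to some $\mathcal U_L$, so $|\mathcal U_L|\to1$. For each $L$, every sufficiently large $r$ with $x\in\mathcal U_L$ satisfies the hypotheses above for both signs of $w$. These rates form a set of density one, which proves (b). ∎

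## References

[1] M. Deger, T. Schwalger, R. Naud and W. Gerstner, Phys. Rev. E **90**, 062704 (2014).

[2] R. Naud and W. Gerstner, PLoS Comput. Biol. **8**, e1002711 (2012).

[3] W. Gerstner, Neural Comput. **12**, 43 (2000).

[4] B. Lindner, B. Doiron and A. Longtin, Phys. Rev. E **72**, 061919 (2005).

[5] T. Schwalger, M. Deger and W. Gerstner, PLoS Comput. Biol. **13**, e1005507 (2017).

[6] B. N. Lundstrom, M. H. Higgs, W. J. Spain and A. L. Fairhall, Nat. Neurosci. **11**, 1335 (2008).

[7] C. Pozzorini, R. Naud, S. Mensi and W. Gerstner, Nat. Neurosci. **16**, 942 (2013).

[8] P. Brémaud and L. Massoulié, Ann. Probab. **24**, 1563 (1996), Theorem 2.

[9] T. R. Bielecki, J. Jakubowski, M. Kirchner and M. Niewęgłowski, arXiv:2507.11265, Theorem 6.

[10] K. Pakdaman, B. Perthame and D. Salort, Nonlinearity **23**, 55 (2010).

[11] C. Fonte and V. Schmutz, SIAM J. Math. Anal. **54**, 4721 (2022).

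[12] J. Chevallier, Electron. J. Probab. **22**, no. 42 (2017).

[13] F. Farkhooi, E. Muller and M. P. Nawrot, Phys. Rev. E **83**, 050905 (2011).

[14] T. Schwalger and B. Lindner, Front. Comput. Neurosci. **7**, 164 (2013).

[15] V. Isham and M. Westcott, Stochastic Process. Appl. **8**, 335 (1979).

[16] A. Hammond and S. Sheffield, Probab. Theory Relat. Fields **157**, 691 (2013).

[17] T. Kaluza, Math. Z. **28**, 161 (1928).

[18] F. Baccelli and P. Brémaud, *Elements of Queueing Theory*, 2nd ed. (Springer, 2003), Chap. 1.

[19] R. Schilling, R. Song and Z. Vondraček, *Bernstein Functions*, 2nd ed. (De Gruyter, 2012).

[20] S. G. Bobkov, Ann. Probab. **27**, 1903 (1999); E. Milman, Invent. Math. **177**, 1 (2009).

[21] E. Carlen and É. Pardoux, in *Stochastics, Algebra and Analysis in Classical and Quantum Dynamics* (Kluwer, 1990), p. 63.

[22] N. D. Mermin, Phys. Rev. **176**, 250 (1968).

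[23] T. Shiga and H. Tanaka, Z. Wahrsch. Verw. Gebiete **69**, 439 (1985).

[24] A. W. van der Vaart, *Asymptotic Statistics* (Cambridge University Press, 1998), Chap. 6.

[25] L. Erdős, A. Knowles and H.-T. Yau, Ann. Henri Poincaré **14**, 1837 (2013).

[26] J. Bertoin, P. Biane and M. Yor, in *Seminar on Stochastic Analysis, Random Fields and Applications IV* (Birkhäuser, 2004), p. 45.
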